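# A NECESSARY AND SUFFICIENT CONDITION FOR THE TURNPIKE PROPERTY IN CONVEX-CONCAVE DISCRETE TIME ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

We study discrete-time two-player zero-sum games with a continuous convex-concave cost on compact convex subsets of Euclidean spaces. Zaslavski proved that a generic cost has the turnpike property. We determine exactly which costs have it. It fails if and only if there is an equilibrium in which one player rests at the stationary saddle point, while the other deviates from it by a sinusoid or by an exponentially decaying pulse of an explicit form. Neither obstruction can be omitted. For semialgebraic costs the turnpike property always holds with a power rate when it holds at all, and it is decidable when the data are rational. We also obtain all the conclusions of Zaslavski's two theorems on an explicit set of costs with $\sigma$-porous complement.

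## 1. Introduction

Turnpike theorems say that long optimal trajectories stay close to a steady state. They originated in the theory of economic growth [7, 10, 12] and are now studied in optimal control [8, 9] and in dynamic games [4, 5, 14, 16, 17]. This paper concerns the class of games considered by Zaslavski in [16].

Fix nonempty compact convex sets $X\subset\mathbb R^{m_1}$ and $Y\subset\mathbb R^{m_2}$, and put $m=m_1+m_2$. Let $\mathfrak M$ be the space of continuous functions $f(x_1,x_2,y_1,y_2)$ on $X^2\times Y^2$ which are convex in $(x_1,x_2)$ and concave in $(y_1,y_2)$, with the uniform metric. We write $z_i=(x_i,y_i)$. By the minimax theorem, the stationary cost $\bar f(x,y)=f(x,x,y,y)$ has a saddle point $z_f=(x_f,y_f)$.

*Definition 1.1.* Let $g:X^2\times Y^2\to\mathbb R$ and $\delta\ge0$. A pair $\{x_i\}_{i=k}^l\subset X$, $\{y_i\}_{i=k}^l\subset Y$ is *$(g,\delta)$-good* if
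$$\sum_{i=k}^{l-1}g(x_i,x_{i+1},y'_i,y'_{i+1})-\delta\le\sum_{i=k}^{l-1}g(x_i,x_{i+1},y_i,y_{i+1})\le\sum_{i=k}^{l-1}g(x'_i,x'_{i+1},y_i,y_{i+1})+\delta\tag{1.1}$$
for all $\{x'_i\}\subset X$ and $\{y'_i\}\subset Y$ with the same endpoints as $\{x_i\}$ and $\{y_i\}$. On an infinite interval, a player's sequence is a *best reply* if that player's inequality in (1.1) holds with $\delta=0$ on every finite subinterval. A pair of mutual best replies is *$(g)$-minimal*.

Restrictions of a $(g,\delta)$-good pair to subintervals are again $(g,\delta)$-good.

*Definition 1.2.* A cost $f\in\mathfrak M$ has the *turnpike property* if some $z^*\in X\times Y$ satisfies the following. For each $\epsilon>0$ there are $\delta>0$ and $n_0$ such that every $(f,\delta)$-good pair on $[0,n]$ obeys $\|z_i-z^*\|\le\epsilon$ for $n_0\le i\le n-n_0$.

It has the *mean turnpike property* if, with the same quantifiers, every $(f,\delta n)$-good pair on $[0,n]$ with $n\ge n_0$ obeys $n^{-1}\sum_{i=0}^{n-1}\|z_i-z^*\|\le\epsilon$.

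*Definition 1.3.* A pair on $[0,\infty)$ is *$(f)$-overtaking optimal* if, for every unilateral deviation which keeps the initial state, the deviating player's gain over $[0,T]$ has nonpositive upper limit as $T\to\infty$.

By [16, Theorems 2.1 and 2.2], every $f$ in a dense $G_\delta$ subset of $\mathfrak M$ has the following properties.

- **(A)** The saddle point $z_f$ is unique and $f$ has the turnpike property with $z^*=z_f$. For each $\epsilon$, the same $\delta$ and $n_0$ serve for all costs in a neighborhood of $f$.
- **(B)** In (A), one can also arrange that the estimate extends to $[0,n-n_0]$ when $n\ge2n_0$ and $\|z_0-z_f\|\le\delta$, and similarly at the right endpoint.
- **(C)** An $(f)$-overtaking optimal pair exists from every initial state.

That result does not decide whether a given cost has the turnpike property. Zaslavski's later work [17] gives sufficient conditions which also cover nonconvex costs. They require an asymptotic turnpike property of the two one-player problems obtained by freezing the opponent at the saddle point. Other turnpike theorems for games use strict diagonal concavity [4], displacement monotonicity [5], or a linear-quadratic structure [14]. For one player, the role of cyclic motions on the von Neumann facet goes back to Inada [10] and McKenzie [12]. Turnpike properties in optimal control have also been characterized by strict dissipativity [9] and, in the linear-quadratic case, by spectral conditions [8].

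Our first theorem is a necessary and sufficient condition, valid for every $f\in\mathfrak M$. It reduces the turnpike property to the absence of two finite-parameter families of equilibria, which we call waves and pulses. Waves correspond to the classical cyclic motions. Pulses show that a test by frequencies alone is insufficient for games (Example 9.1). Conversely, a game can have the turnpike property although both of its one-player costs vanish identically (Example 9.3).

The second theorem identifies the role of waves alone. The third gives an explicit sufficient condition for (A), (B) and (C) together. We do not claim that this last condition is necessary for (B) or (C). Neither of these follows from the turnpike property.

The proofs use several known ideas: supporting prices [7, 12], the monotonicity of the product of price and state [13], facial reduction [3], and eigenvectors of convex relations [1]. The main new step is Proposition 5.2, which constructs the pulses and proves that there are no further obstructions.

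## 2. Main results

Let $f\in\mathfrak M$ and fix any saddle point $z_f$ of $\bar f$. A sequence of vectors $\{u_i\}_{i\in\mathbb Z}$, not identically zero, is *harmonic* if
$$u_i=v_1\cos i\theta+v_2\sin i\theta\tag{2.1}$$
for some vectors $v_1,v_2$ and some real $\theta$. The value $\theta=0$ is allowed. The sequence is *localized* if
$$u_i=\sum_{j=0}^{m-1}t^{|i+j|}e_j\tag{2.2}$$
for some vectors $e_j$ and some $t\in(0,1)$.

Consider pairs in $X\times Y$, indexed by $\mathbb Z$, of the form $(x_f+u_i,y_f)$ or $(x_f,y_f+u_i)$. Such a pair is

- a *wave* if $u$ is harmonic and the pair is $(f)$-minimal;
- a *pulse* if $u$ is localized and the pair is $(f)$-minimal;
- a *reply wave* if $u$ is harmonic and the deviating player's sequence is a best reply.

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(s)\to0$ as $s\to0$. We call $f$ *semialgebraic* if its graph is a semialgebraic set.

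**THEOREM 2.1.** *For every $f\in\mathfrak M$ the following assertions are equivalent.*

(1) *$f$ has the turnpike property.*

(2) *$f$ has neither a wave nor a pulse.*

(3) *There is a modulus $\omega$ such that, for all $\delta,\gamma\ge0$, every function $g$ with $|g-f|\le\gamma$, and every $(g,\delta)$-good pair on $[0,n]$,*
$$\|z_i-z_f\|\le\omega\Big(\delta+\gamma+\frac1{\min\{i,n-i\}}\Big),\qquad 0<i<n.\tag{2.3}$$

*If these assertions hold and $f$ is semialgebraic, one can take $\omega(s)=Cs^\alpha$, with $C,\alpha>0$ depending on $f$.*

**THEOREM 2.2.** *Let $f\in\mathfrak M$.*

(1) *$f$ has the mean turnpike property if and only if it has no wave.*

(2) *If $f$ extends to a differentiable function on a neighborhood of $X^2\times Y^2$, then it has the turnpike property if and only if it has no wave.*

(3) *For Lebesgue almost every $(\xi_1,\xi_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$, the cost $f+\xi_1\cdot x_1+\xi_2\cdot y_1$ has the turnpike property if and only if it has no wave.*

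A set $A\subset\mathfrak M$ is *porous* if there is $\alpha>0$ such that every ball of radius $r\le1$ contains a ball of radius $\alpha r$ disjoint from $A$. A countable union of porous sets is *$\sigma$-porous*.

**THEOREM 2.3.** *For $f\in\mathfrak M$ the following assertions are equivalent.*

(1) *$f$ has no reply wave.*

(2) *For all vectors $p,q$, every $(f)$-minimal pair on $[0,\infty)$ is overtaking optimal for $f+p\cdot(x_2-x_1)+q\cdot(y_2-y_1)$.*

*Each such $f$ has properties (A), (B) and (C). The remaining costs form a $\sigma$-porous subset of $\mathfrak M$.*

**COROLLARY 2.4.** *There is an algorithm which, given $f\in\mathfrak M$ by a semialgebraic description of its graph with rational coefficients, decides whether $f$ has the turnpike property.*

## 3. Definitions and notations

After a translation and the subtraction of a constant, we assume that $z_f=0$ and $f(0,0,0,0)=0$. We replace the ambient spaces by the linear hulls of $X$ and $Y$. This can only decrease $m$, which is harmless in (2.2). Then $X-X$ and $Y-Y$ contain closed balls of some radius $r_0>0$ about the origin.

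We write $\operatorname{ri}$ for relative interior, and recall that linear maps commute with $\operatorname{ri}$ on convex sets. The complexification of a space $E$ is $E^{\mathbb C}$.

The notation $A\prec B$ means that $A\le\omega(B)$ for a modulus depending only on the fixed data, and that this modulus has the form $Cs^\alpha$ if the data are semialgebraic. Constants $C$, and those implied by $O(\cdot)$, also depend only on the fixed data. The quantities that we estimate are bounded, so it suffices to prove $A\prec B$ for small $B$. Such estimates can be added and composed.

**PROPOSITION 3.1.** *Let $G,h\ge0$ be continuous functions on a compact set, with $h=0$ wherever $G=0$. Then $h\prec G$.*

In general this follows from compactness. For semialgebraic functions on a semialgebraic set it is the Łojasiewicz inequality [2, Corollary 2.6.7].

A *trajectory* of a set $F\subset E\times E$ is a sequence $\{w_i\}_{i\in\mathbb Z}$ with $(w_i,w_{i+1})\in F$ for all $i$.

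## 4. Preliminary results

**PROPOSITION 4.1.** *Let $h$ be continuous and convex on $X^2$, with $h(a,a)\ge0$ for all $a$. Then there is $p$ such that $h(a,b)+p\cdot(a-b)\ge0$ on $X^2$. The same holds for $Y$.*

*Proof.* The function $u\mapsto\min\{h(a,b):b-a=u\}$ is finite and convex on $X-X$. Let $p$ be a subgradient at the interior point $0$. □

Adding linear functions of $x_2-x_1$ and $y_2-y_1$ to a cost changes neither its good pairs nor its stationary cost. By Proposition 4.1 we may therefore assume that
$$f(a,b,0,0)\ge0\ge f(0,0,c,d),\qquad a,b\in X,\ c,d\in Y.\tag{4.1}$$
In Theorem 2.1(3) we add the same terms to $g$.

Put $D=\max|f|$ and $R=1+4D/r_0$. Define
$$\begin{aligned}H_X\big((a,q),(b,q')\big)&=\max_{c,d\in Y}\,[f(a,b,c,d)-q\cdot c+q'\cdot d],\\ H_Y\big((c,p),(d,p')\big)&=\max_{a,b\in X}\,[-f(a,b,c,d)-p\cdot a+p'\cdot b].\end{aligned}\tag{4.2}$$
These functions are continuous and convex. By (4.1), they are nonnegative and vanish at the origin.

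Let $F_X$ and $F_Y$ be their zero sets, with the prices $p,p',q,q'$ restricted to have norm at most $R$. They are compact convex subsets of $\mathbb R^m\times\mathbb R^m$ containing $0$, and they are semialgebraic if $f$ is. Each statement below about one player has a counterpart for the other, obtained by exchanging the players and replacing $f$ by $-f$.

**PROPOSITION 4.2.** *If $\{(x_i,q_i)\}$ is a trajectory of $F_X$, then the pair $(x_i,0)$ is $(f)$-minimal.*

*Proof.* Taking $c=d=0$ in (4.2) gives $f(x_i,x_{i+1},0,0)=0$. By (4.1), $x$ is a best reply to $0$. If $y_k=y_l=0$, summing the inequalities
$$f(x_i,x_{i+1},y_i,y_{i+1})\le q_i\cdot y_i-q_{i+1}\cdot y_{i+1}$$
over $k\le i<l$ shows that $0$ is a best reply to $x$. □

**PROPOSITION 4.3.** *For every $(f,\delta)$-good pair on $[0,n]$, $n\ge3$, there are vectors $p_i,q_i$, $0<i<n$, of norm at most $R$, such that the nonnegative numbers*
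$$h_i=H_X\big((x_i,q_i),(x_{i+1},q_{i+1})\big)+H_Y\big((y_i,p_i),(y_{i+1},p_{i+1})\big)$$
*satisfy*
$$\sum_{i=k}^{l-1}h_i\le2\delta+2R(\|z_k\|+\|z_l\|),\qquad 0<k<l<n.\tag{4.3}$$

*Proof.* For $u\in(X-X)^{n-1}$, let $\phi(u)$ be the minimum of $\sum_{i=0}^{n-1}f(a_i,b_i,y_i,y_{i+1})$ over $a_i,b_i\in X$ subject to
$$a_0=x_0,\qquad b_{n-1}=x_n,\qquad b_{i-1}-a_i=u_i\quad(0<i<n).$$
This function is finite and convex. Let $(p_i)$ be a subgradient at $0$.

If only the coordinate $u_i$ is nonzero, changing $b_{i-1}$ and $a_i$ in a minimizer for $\phi(0)$ gives $\phi(u)\le\phi(0)+4D$. Hence $\|p_i\|\le4D/r_0$.

Write $f_i=f(x_i,x_{i+1},y_i,y_{i+1})$. Whenever $a_0=x_0$ and $b_{n-1}=x_n$,
$$\sum_{i=0}^{n-1}f(a_i,b_i,y_i,y_{i+1})+\sum_{i=1}^{n-1}p_i\cdot(a_i-b_{i-1})\ge\phi(0)\ge\sum_{i=0}^{n-1}f_i-\delta.$$
Take $(a_i,b_i)=(x_i,x_{i+1})$ for $i\notin[k,l-1]$, and minimize over the remaining variables. This gives
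$$\sum_{i=k}^{l-1}H_Y\big((y_i,p_i),(y_{i+1},p_{i+1})\big)\le\delta-\sum_{i=k}^{l-1}f_i+p_l\cdot x_l-p_k\cdot x_k.$$
In the corresponding inequality for $H_X$, the sum of the $f_i$ has the opposite sign. Adding the two inequalities proves (4.3). □

**PROPOSITION 4.4.** *If $\{x_i\}_{i\in\mathbb Z}$ is a best reply to $0$, then $\sum_if(x_i,x_{i+1},0,0)\le2D$. If also $x_i\to0$ as $|i|\to\infty$, every term of this sum is zero.*

*Proof.* Compare $x$ on $[k,l]$ with the sequence whose interior terms are $0$. This bounds the sum over $k\le i<l$ by $f(x_k,0,0,0)+f(0,x_l,0,0)$. All terms are nonnegative by (4.1). □

## 5. Trajectories of a convex relation

In this section $E$ is a Euclidean space and $m$ denotes its dimension. The fixed data are a compact convex set $F\subset E\times E$ containing $0$, and a linear map $\pi$ from $E$ to a Euclidean space. We call $\{\pi w_i\}$ the *output* of $\{w_i\}$. Put
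$$S=\{s:(s,s)\in F\},\qquad V=\operatorname{span}(S-S).$$

We say that *$F$ has a wave* if there are $s\in E$, $v\in E^{\mathbb C}$ and $|\lambda|=1$, with $(\pi s,\pi v)\ne0$, such that
$$\big(s+\operatorname{Re}\zeta v,\ s+\operatorname{Re}\zeta\lambda v\big)\in F\qquad\text{for all }|\zeta|=1.\tag{5.1}$$
Then $F$ has a trajectory with harmonic output. If $\pi s\ne0$, take the constant trajectory $s$. Otherwise take $s+\operatorname{Re}\lambda^i\zeta v$ for a suitable $\zeta$. Note that $\pi S=\{0\}$ if $F$ has no wave.

We say that *$F$ has a pulse* if it has a trajectory with localized output and with tails
$$w_i=s_++t^iv_+\quad(i\ge0),\qquad w_i=s_-+t^{-i}v_-\quad(i\le-m),\qquad 0<t<1.\tag{5.2}$$

Finally, $F$ is *balanced* if, for each $(a,b)\in F$ with $b-a\in V$, there are $(a',b')\in F$ and $\kappa>0$ with $b'-a'=-\kappa(b-a)$. In that case
$$\frac{\kappa(a,b)+(a',b')}{1+\kappa}=(s,s)\quad\text{for some }s\in S.\tag{5.3}$$
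If $S=\{0\}$, then $F$ is balanced.

**LEMMA 5.1.** *Suppose that $F$ has no wave. If $\operatorname{dist}((w_i,w_{i+1}),F)\le\eta\le1$ for $0\le i<j$, and $|\lambda|=1$, then*
$$\Big\|\frac1j\sum_{i=0}^{j-1}\lambda^{-i}\pi w_i\Big\|\prec\eta+\frac1j.$$

*Proof.* Put $s=(2j)^{-1}\sum_{i<j}w_i$ and $v=(2j)^{-1}\sum_{i<j}\lambda^{-i}w_i$. For $|\zeta|=1$, the weights $(1+\operatorname{Re}\zeta\lambda^{-i})/(2j)$ are nonnegative and have sum at most $1$. Since $0\in F$, the corresponding combination of the points $(w_i,w_{i+1})$ lies within $\eta$ of $F$. It differs from the point in (5.1) by $O(1/j)$.

Let $G(s,v,\lambda)$ be the maximum over $\zeta$ of the distance from that point to $F$. Then $G=O(\eta+1/j)$, and $G=0$ implies $\pi v=0$. Apply Proposition 3.1. □

**PROPOSITION 5.2.** *Suppose that $F$ has no wave, and that either $F$ has no pulse or $F$ is balanced. If*
$$\operatorname{dist}((w_i,w_{i+1}),F)\le\eta\le1,\qquad -k\le i<k,$$
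*then $\|\pi w_0\|\prec\eta+1/k$. In particular, every trajectory of $F$ has zero output.*

*Proof.* We use induction on $\dim F$. Translate $E$ by a point of $\operatorname{ri}S$. This preserves the hypotheses and the outputs, and gives $0\in\operatorname{ri}S$ and $V=\operatorname{span}S\subset\ker\pi$. We may assume that $\gamma=\eta+1/k$ is small.

*Step 1: reduction to a smaller set.* Suppose that a linear functional $\ell$ on $E$ satisfies
$$\ell|_V=0,\qquad \ell(b-a)\ge0\ \text{on }F,\qquad F_1:=\{(a,b)\in F:\ell(a)=\ell(b)=0\}\ne F.\tag{5.4}$$
Then $\dim F_1<\dim F$, and $F_1$ has the same set $S$. The absence of waves and of pulses passes to $F_1$. So does balance, because (5.3) shows that $(a',b')\in F_1$ whenever $(a,b)\in F_1$.

Let $j=\lfloor\gamma^{-1/2}\rfloor\le\sqrt k$. If $s$ is the mean of $j$ consecutive terms of $w_{-k},\dots,w_{k-1}$, then $\operatorname{dist}((s,s),F)=O(\eta+1/j)$. Proposition 3.1 gives $|\ell(s)|\prec\gamma$.

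We also have $\ell(w_{i+1})\ge\ell(w_i)-C\eta$. For $|i|\le k/2$, let $s'$ and $s''$ be the means of the $j$ terms ending and beginning at $i$, respectively. Then
$$\ell(s')-Cj\eta\le\ell(w_i)\le\ell(s'')+Cj\eta.$$
Since $j\eta\le\sqrt\gamma$, we obtain $|\ell(w_i)|\prec\gamma$. By Proposition 3.1, $\operatorname{dist}((w_i,w_{i+1}),F_1)\prec\gamma$ for $-\lfloor k/2\rfloor\le i<\lfloor k/2\rfloor$. The induction hypothesis now gives the result.

From here on we assume that no functional satisfies (5.4). This includes the case $\dim F=0$.

*Step 2: a linear description.* Let $E_0$ be the span of all $a$ and $b$ with $(a,b)\in F$. Put $E'=E_0/V$. Let $F'$ be the image of $F$ in $E'\times E'$, let $L=\operatorname{span}F'$, and let $\pi'$ be the map induced by $\pi$. If $E'=\{0\}$, then $\pi w_0=O(\eta)$ and we are done.

Otherwise, $0$ is an interior point of $\{b-a:(a,b)\in F'\}$ in $E'$. Indeed, a nonzero functional which is nonnegative on this set would lift to a functional satisfying (5.4). This has two consequences. First, $\operatorname{ri}F'$ contains a diagonal point $(u_0,u_0)$. Second, there is a linear map $K:E'\to E'$ with $(Ke,Ke+e)\in L$ for all $e\in E'$.

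With $U=\{u:(u,u)\in L\}$, we therefore have
$$(a,b)\in L\iff a-K(b-a)\in U.\tag{5.5}$$
Define
$$P(\tau)=\det(I-\tau K),\qquad J(\tau)=\operatorname{adj}(I-\tau K)=\sum_{j=0}^{m-1}\tau^jJ_j.$$
Thus $P(0)=1$ and $J_0=I$. We claim that
$$\pi'J_ju=0\qquad\text{for all }u\in U\text{ and all }j.\tag{5.6}$$

Suppose not. Then the vectors $u\in U$ for which the polynomial $\pi'J(\tau)u$ is zero form a proper subspace of $U$. Perturbing $u_0$, we find $u\in U$ with
$$(u,u)\in\operatorname{ri}F',\qquad\pi'J(\tau)u\not\equiv0.\tag{5.7}$$
The next two steps show that this contradicts the hypotheses.

*Step 3: (5.7) produces a pulse.* Let $\sigma$ be the shift, $(\sigma w)_i=w_{i+1}$, and let $\partial=\sigma-1$. For $t\in(0,1)$ put
$$\rho_i=t^{|i|},\qquad W_i=\sum_{j=0}^{m-1}(\partial^j\rho)_iJ_ju\in E'.$$
The sequence $(I-K\partial)W=(P(\partial)\rho)u$ takes values in $U$. By (5.5), $(W_i,W_{i+1})\in L$.

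We have $t^j\le\rho_{i+j}/\rho_i\le t^{-j}$. Hence $\rho_i^{-1}(W_i,W_{i+1})\to(u,u)$ as $t\to1$, uniformly in $i$. By (5.7), we can fix $t$ so that all these points belong to $F'$.

Choose $(a_i,b_i)\in\rho_iF\subset F$ with image $(W_i,W_{i+1})$. The point $\rho_i^{-1}(W_i,W_{i+1})$ is constant for $i\ge0$ and constant for $i\le-m$. We choose $\rho_i^{-1}(a_i,b_i)$ constant on each of these two ranges as well.

The vectors $b_i-a_{i+1}$ lie in $V$ and are absolutely summable. Set
$$s_i=\sum_{j<i}(b_j-a_{j+1})\in V,\qquad\hat w_i=\epsilon(a_i+s_i).$$
Then
$$(\hat w_i,\hat w_{i+1})=\epsilon(a_i,b_i)+(1-\epsilon)\Big(\frac{\epsilon s_i}{1-\epsilon},\frac{\epsilon s_i}{1-\epsilon}\Big).$$
The $s_i$ are bounded and $0\in\operatorname{ri}S$, so $\hat w$ is a trajectory of $F$ for small $\epsilon>0$. Summing geometric series shows that its tails have the form (5.2).

Its output is $o_i=\sum_j\rho_{i+j}e_j$, where $\sum_je_j\tau^j=\epsilon\pi'J(\tau-1)u$ is a nonzero polynomial of degree less than $m$. The expression $(1+t^2)\rho_i-t\rho_{i-1}-t\rho_{i+1}$ equals $1-t^2$ for $i=0$ and vanishes otherwise. Consequently
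$$(1+t^2)o_{-j}-to_{-j-1}-to_{-j+1}=(1-t^2)e_j,$$
and the output is not identically zero. Thus $F$ has a pulse.

*Step 4: if $F$ is balanced, (5.7) produces a wave.* Lift $(u,u)$ to $(a,b)\in\operatorname{ri}F$. Then $b-a\in V$, and (5.3) gives a point $(s,s)\in\operatorname{ri}F$.

Choose $\lambda\ne1$ with $|\lambda|=1$ such that $v'=J(\lambda-1)u$ has $\pi'v'\ne0$. By (5.5), $(v',\lambda v')\in L^{\mathbb C}$. Lift this point to $(v_0,v_1)\in(\operatorname{span}F)^{\mathbb C}$, and put
$$e=\frac{v_1-\lambda v_0}{\lambda-1}\in V^{\mathbb C},\qquad v=v_0+e.$$
Then $(v,\lambda v)=(v_0,v_1)+(e,e)\in(\operatorname{span}F)^{\mathbb C}$ and $\pi v\ne0$. Since $(s,s)\in\operatorname{ri}F$, a small multiple of $v$ satisfies (5.1).

Under either hypothesis of the proposition we have reached a contradiction. This proves (5.6).

*Step 5: the estimate.* Return to the given sequence $w$, and put $x_i=\pi w_i$. Let $w'_i\in E'$ be the class of the orthogonal projection of $w_i$ on $E_0$. Then $x_i=\pi'w'_i+O(\eta)$. By (5.5), $(I-K\partial)w'$ is within $O(\eta)$ of a sequence in $U$. Applying $\pi'J(\partial)$ and using (5.6), we get
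$$(P(\partial)x)_i=O(\eta),\qquad|i|\le k/2.$$

Factor $P(\partial)=c\prod_{\nu=1}^N(\sigma-\lambda_\nu)$, where $c\ne0$ and $0\le N\le m$. Put $x^{(0)}=x$ and $x^{(\nu)}=(\sigma-\lambda_\nu)x^{(\nu-1)}$. These sequences are uniformly bounded. We show by downward induction on $\nu$ that
$$\|x_i^{(\nu)}\|\prec\gamma\qquad\text{for }|i|\le k/2^{N-\nu+1}.\tag{5.8}$$
The case $\nu=N$ has just been proved.

Suppose that (5.8) holds for some $\nu\ge1$ with a bound $\theta$, where $\gamma\le\theta\prec\gamma$. Put $y=x^{(\nu-1)}$, $\lambda=\lambda_\nu$ and $j=\lfloor\theta^{-1/2}\rfloor\le\sqrt k$. Let $|i|\le k/2^{N-\nu+2}$. Since $k$ is large, $\|y_{h+1}-\lambda y_h\|\le\theta$ for $|h-i|\le j$.

If $|\lambda|<1$, iterate this inequality from $i-j$ to $i$. If $|\lambda|>1$, iterate it from $i+j$ back to $i$. In both cases $\|y_i\|=O(\theta+1/j)$. If $|\lambda|=1$, then
$$\Big\|y_i-\frac1j\sum_{h=0}^{j-1}\lambda^{-h}y_{i+h}\Big\|\le j\theta\le\sqrt\theta.$$
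The norm of the average is $\prec\eta+1/j$ by Lemma 5.1, because $y$ is a fixed linear combination of shifts of $x$.

In every case $\|y_i\|\prec\gamma$. This proves (5.8), and the case $\nu=0$ completes the proof. □

**PROPOSITION 5.3.** *Let $\mu$ be a probability measure on $F$ with equal marginals and $\int\|\pi a\|\,d\mu(a,b)>0$. Then $F$ has a wave.*

*Proof.* The barycenter of $\mu$ is a point $(s,s)\in F$. We may assume that $\pi s=0$, since otherwise $s$ gives a wave.

Let $\mathcal H\subset L^2(\mu;\mathbb C)$ be spanned by the functions $\ell(a-s)$ and $\ell(b-s)$, with $\ell$ complex linear. This is a finite-dimensional space of bounded functions with mean zero. The marginals are equal, so $\ell(a-s)\mapsto\ell(b-s)$ is a well-defined isometry between subspaces of $\mathcal H$. Extend it to a unitary operator on $\mathcal H$.

Some coordinate of $\pi a$ is a nonzero element of $\mathcal H$. Hence there is an eigenvector $\varphi$, with eigenvalue $\lambda$, such that $v=\int a\bar\varphi\,d\mu$ has $\pi v\ne0$. Unitarity gives $\int b\bar\varphi\,d\mu=\lambda v$.

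For small $\epsilon>0$ and all $|\zeta|=1$, the measure $(1+\epsilon\operatorname{Re}\zeta\bar\varphi)\mu$ is a probability measure on $F$. Its barycenter is the point (5.1) with $\epsilon v$ in place of $v$. □

## 6. A preliminary lemma for Theorems 2.1 and 2.2

We use the outputs $\pi(x,q)=x$ for $F_X$ and $\pi(y,p)=y$ for $F_Y$. By Proposition 4.2, a wave or pulse of either relation gives a wave or pulse of $f$, respectively.

**LEMMA 6.1.** *If both $F_X$ and $F_Y$ satisfy the hypotheses of Proposition 5.2, then Theorem 2.1(3) holds, with a power modulus when $f$ is semialgebraic.*

*Proof.* First take an $(f,\delta)$-good pair on $[0,n]$ with $\delta\le1$, and let $h_j$ be as in Proposition 4.3. By Proposition 3.1, $\operatorname{dist}(\cdot,F_X)\prec H_X$ and $\operatorname{dist}(\cdot,F_Y)\prec H_Y$ for prices of norm at most $R$. Proposition 5.2 thus gives, for $N<l<n-N$,
$$h_j\le\eta\ \text{ for }l-N\le j<l+N\quad\Longrightarrow\quad\|z_l\|\prec\eta+1/N.\tag{6.1}$$

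Fix $i$. We may assume that $k=\min\{i,n-i\}$ is large. By (4.3), $\sum_{j=1}^{n-2}h_j\le C$. Put $N=\lfloor\sqrt k/4\rfloor$. Each of the ranges $[i-k+1,i-k/2]$ and $[i+k/2,i+k-2]$ contains $N$ disjoint blocks of $2N$ consecutive indices. In each range, some block has $\sum h_j\le C/N$.

By (6.1), there are $l\le i-k/2$ and $l'\ge i+k/2$ in $(0,n)$ with $\|z_l\|+\|z_{l'}\|\prec1/k$. Now (4.3) gives $h_j\prec\delta+1/k$ for all $l\le j<l'$. A second application of (6.1) yields
$$\|z_i\|\prec\delta+1/k.\tag{6.2}$$

Finally, let the pair be $(g,\delta)$-good, where $|g-f|\le\gamma$ and $\gamma$ is small. Put $k=\min\{i,n-i,\lfloor\gamma^{-1/2}\rfloor\}$, omitting the last entry if $\gamma=0$. The restriction to $[i-k,i+k]$ is $(f,\delta+4\sqrt\gamma)$-good. Applying (6.2) to it gives (2.3). □

## 7. Preliminary lemmas for Theorem 2.3

Throughout this section, $f$ has no reply wave.

**LEMMA 7.1.** *For either player, the only best reply to $0$ on $\mathbb Z$ is $0$. Moreover, Theorem 2.1(3) holds.*

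*Proof.* Consider the compact convex set $G=\{(a,b)\in X^2:f(a,b,0,0)=0\}$, with the identity as output. Its trajectories are best replies to $0$, so it has no wave. Hence its set $S$ is $\{0\}$, and Proposition 5.2 applies to $G$.

Let $x$ be a best reply to $0$. By Proposition 4.4, $\operatorname{dist}((x_i,x_{i+1}),G)\to0$ as $|i|\to\infty$. Proposition 5.2 gives $x_i\to0$. By Proposition 4.4 again, $x$ is a trajectory of $G$, and so $x=0$. The other player is treated in the same way.

In particular, $f$ has no wave or pulse, and Lemma 6.1 applies. □

By (2.3), every $(f)$-minimal pair on $[0,\infty)$ converges to $0$.

**LEMMA 7.2.** *The cost $f$ has properties (A) and (B).*

*Proof.* Every saddle point of $\bar f$ gives a constant minimal pair, by Proposition 4.1. Hence (A) follows from (2.3).

Suppose that (B) fails at the left endpoint for some $\epsilon>0$. Then there are $g_k\to f$ and $(g_k,1/k)$-good pairs on $[0,n_k]$, $n_k\ge2k$, whose initial states tend to $0$ and whose states at some times $i_k\le n_k-k$ have norm greater than $\epsilon$. By (2.3), the $i_k$ are bounded. By uniform continuity of $f$, a subsequence converges termwise to a nonzero $(f)$-minimal pair on $[0,\infty)$ with $z_0=0$.

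This pair tends to $0$. Compare each player's sequence on $[0,T]$ with the one whose interior terms are zero. As $T\to\infty$, we obtain
$$\sum_{i<T}f(x_i,x_{i+1},0,0)-o(1)\le\sum_{i<T}f(x_i,x_{i+1},y_i,y_{i+1})\le\sum_{i<T}f(0,0,y_i,y_{i+1})+o(1).$$
By (4.1), every term of the two outer sums is zero. Extended by zero to negative times, both $x$ and $y$ are therefore best replies to $0$. This contradicts Lemma 7.1. The right endpoint is handled by reversing time. □

The next argument follows the plan of [16, proof of Theorem 2.2].

**LEMMA 7.3.** *Theorem 2.3(2) holds.*

*Proof.* Let $g=f+p\cdot(x_2-x_1)+q\cdot(y_2-y_1)$. Let $(\bar x,\bar y)$ be $(f)$-minimal on $[0,\infty)$, and hence also $(g)$-minimal. For a sequence $x$ with $x_0=\bar x_0$, put
$$A_T(x)=\sum_{i<T}\big[g(x_i,x_{i+1},\bar y_i,\bar y_{i+1})-g(\bar x_i,\bar x_{i+1},\bar y_i,\bar y_{i+1})\big].$$
Let $\omega_g$ be the modulus of continuity of $g$. Replacing $x_T$ by $\bar x_T$ shows that
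$$A_T(x)\ge-\omega_g(\|x_T-\bar x_T\|)\ge-2\max|g|.\tag{7.1}$$
If $x_T\to0$, this gives $\liminf A_T(x)\ge0$.

Otherwise, shifts of $x$ by times tending to infinity converge to a nonzero sequence on $\mathbb Z$. By Lemma 7.1, this limit is not a best reply to $0$. Since $\bar y_i\to0$, there are $\beta>0$ and infinitely many disjoint intervals on each of which $x$ can be improved against $\bar y$ by at least $\beta$, with its endpoints kept.

Make $N$ of these improvements and apply (7.1) to the new sequence. Then $A_T(x)\ge N\beta-2\max|g|$ for all large $T$. Thus $A_T(x)\to\infty$. The argument for the other player is symmetric. □

## 8. Proofs of the main results

*Proof of Theorem 2.1.* Lemma 6.1 and the remark preceding it give (2)⇒(3), including the power rate. The implication (3)⇒(1) is immediate.

Assume (1). Applying Definition 1.2 on long intervals centered at any given time shows that every minimal pair on $\mathbb Z$ equals $z^*$ identically. The zero pair is minimal, so $z^*=0$. This excludes waves and pulses. □

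*Proof of Theorem 2.2.* (1) If the mean turnpike property holds, the zero pair shows that $z^*=0$. A harmonic sequence is bounded and has a positive limiting mean square, so there is no wave.

If the property fails, there are $\epsilon>0$, integers $n_k\to\infty$, and $(f,n_k/k)$-good pairs on $[0,n_k]$ with mean norm greater than $\epsilon$. Using Proposition 4.3, form the empirical measures of
$$\big((x_i,q_i),(x_{i+1},q_{i+1})\big)\quad\text{and of}\quad\big((y_i,p_i),(y_{i+1},p_{i+1})\big),\qquad 1\le i\le n_k-2.$$
Along a subsequence they converge weakly to measures with equal marginals. By (4.3), the limits are supported on $F_X$ and $F_Y$. At least one of them has $\int\|\pi a\|>0$. Proposition 5.3 gives a wave.

(2) Suppose that $f$ has no wave. By Theorem 2.1 and symmetry, it suffices to exclude a pulse $(x_i,0)$. Consider the compact convex relation
$$\Phi=\big\{((a,b),(b,c)):a,b,c\in X,\ f(a,b,0,y)+f(b,c,y,0)\le0\text{ for all }y\in Y\big\},$$
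with output $\pi(a,b)=a$. It contains $0$ by (4.1).

Let $\{(u_i,u_{i+1})\}$ be a trajectory of $\Phi$. Taking $y=0$ gives $f(u_i,u_{i+1},0,0)=0$. On each finite interval, the second player's payoff against $u$ is concave and differentiable, and it is maximized at $0$ in each interior variable separately. Its derivative at $0$ is therefore nonpositive in every feasible direction, so $0$ is a joint maximizer. Thus $(u_i,0)$ is minimal.

It follows that $\Phi$ has no wave. Its stationary points have the form $(a,a)$, so its set $S$ is $\{0\}$. By Proposition 5.2, all its trajectories vanish. But by Proposition 4.4 and minimality, a pulse $(x_i,0)$ would give a nonzero trajectory $\{(x_i,x_{i+1})\}$ of $\Phi$.

(3) We use the following theorem of Drusvyatskiy and Lewis [6], which rests on Larman's work [11]. *If $\chi$ is a proper convex function on a Euclidean space, then for almost every $v$, each $y$ with $v\in\partial\chi(y)$ satisfies $v\in\operatorname{ri}\partial\chi(y)$.* Here $\partial\chi$ is the subdifferential.

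Put $\chi_{\xi_1}(y)=-\min_x[\bar f(x,y)+\xi_1\cdot x]$ on $Y$, and $+\infty$ elsewhere. A strategy $y$ is optimal in the stationary game $\bar f+\xi_1\cdot x+\xi_2\cdot y$ exactly when $\xi_2\in\partial\chi_{\xi_1}(y)$. This is a closed condition on $(\xi_1,\xi_2,y)$.

Let $\mathcal N$ be the set of $(\xi_1,\xi_2)$ for which some $y$ and $\Delta$ satisfy
$$\xi_2,\ \xi_2+\Delta\in\partial\chi_{\xi_1}(y),\qquad\xi_2-\Delta/j\notin\partial\chi_{\xi_1}(y)\quad(j=1,2,\dots).$$
It is a projection of a Borel set, and hence is Lebesgue measurable. By the quoted theorem and Fubini's theorem, it is null. Define $\mathcal N'$ in the same way for the other player.

Fix $(\xi_1,\xi_2)\notin\mathcal N\cup\mathcal N'$. Let $g$ be the perturbed cost, normalized as in Sections 3 and 4, and suppose that $g$ has no wave. We show that its relation $F_X$ is balanced.

Since $V\subset\ker\pi$, it suffices to consider points $((x,q),(x,q+\Delta))\in F_X$. For such a point, $\bar g(x,y)+\Delta\cdot y\le0$ for all $y$, while $\bar g(\cdot,0)\ge0$. Thus $0$ is optimal for the second player in $\bar g+\Delta\cdot y$, as well as in $\bar g$.

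By the definition of $\mathcal N$, the strategy $0$ is also optimal in $\bar g-\kappa\Delta\cdot y$ for some $\kappa>0$. That game has value $\min\bar g(\cdot,0)=0$. Hence some $x'\in X$ satisfies $\bar g(x',y)-\kappa\Delta\cdot y\le0$ for all $y$.

Apply Proposition 4.1 to $(c,d)\mapsto\kappa\Delta\cdot d-g(x',x',c,d)$. It gives $q'$ with
$$H_X\big((x',q'),(x',q'-\kappa\Delta)\big)=0.$$
A small positive multiple of this point belongs to $F_X$. So $F_X$ is balanced, and by symmetry so is $F_Y$. Lemma 6.1 gives the turnpike property. The converse is part of Theorem 2.1. □

*Proof of Theorem 2.3.* Assume (1). Lemmas 7.2 and 7.3 give (A), (B) and (2). For every $f\in\mathfrak M$, a minimal pair on $[0,\infty)$ exists from each initial state [16, Proposition 5.3]. Hence (C) follows.

Suppose next that there is a reply wave, say $(x_i,0)$. The sequence $(x_i,x_{i+1})$ has a limit point $(a,b)$ with $a\ne0$ as $i\to\infty$. Consider the cost $f-Na\cdot(x_2-x_1)$. By Proposition 4.4, the sequence $0,x_1,x_2,\dots$ costs at most $3D-Na\cdot x_T$ on $[0,T]$ against $y=0$. For large $N$, this bound has a negative lower limit. The zero pair is then minimal but not overtaking optimal, so (2) fails.

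It remains to prove $\sigma$-porosity. We use strict convexity, in the spirit of Zamfirescu's theorem for convex bodies [15]. In the situation just considered, Proposition 4.4 gives $f(a,b,0,0)=0$. Thus $f(\cdot,\cdot,0,0)$ is affine on the segment from $(0,0)$ to $(a,b)$. This property is unaffected by our normalizations.

Let $A_k$ consist of the costs which, for some fixed pair of the opponent's variables, are affine on a segment in one player's pair of variables whose endpoints have first components at distance at least $1/k$. Every cost with a reply wave lies in some $A_k$.

Put $\Lambda=1+\max_{X\times Y}\|z\|^2$. For any $f\in\mathfrak M$ and $r\in(0,1]$, the cost
$$g=f+\frac r{2\Lambda}\big(\|x_1\|^2-\|y_1\|^2\big)\in\mathfrak M$$
is within $r/2$ of $f$. On each segment of the above kind, its midpoint value differs from the mean of its endpoint values by at least $r/(8\Lambda k^2)$. The ball of radius $r/(32\Lambda k^2)$ about $g$ therefore misses $A_k$. So each $A_k$ is porous. □

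*Proof of Corollary 2.4.* By quantifier elimination over the real algebraic numbers [2], we can compute a saddle point, the normalizations, and descriptions of $F_X$ and $F_Y$.

By Proposition 4.2, Lemma 6.1 and the proof of Theorem 2.1, the turnpike property fails exactly when one of these relations has a wave, or has a trajectory of the form (5.2) with nonzero output. The first alternative is a first-order sentence, by (5.1).

For the second, convexity and closedness show that a sequence of the form (5.2) is a trajectory exactly when $(s_\pm,s_\pm)\in F$ and $(w_i,w_{i+1})\in F$ for $-m-1\le i\le0$. Its output is nonzero exactly when $\pi w_i\ne0$ for some $-m-1\le i\le1$. This is also a first-order sentence, and Tarski's decision procedure applies. □

## 9. Examples

In each example, $0$ is a stationary saddle point and (4.1) holds.

*Example 9.1 (pulses cannot be omitted).* Let $X=[0,1]$, $Y=[-1,1]$ and
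$$f=x_1y_1-y_1^2-|y_2-y_1|+\max\{x_1-2x_2,0\}.$$
The sequence $x_i=\frac23\,2^{-|i|}$ has sum $2$ and costs nothing against $y=0$. For every finitely supported $y$,
$$\sum x_iy_i\le2\max|y_i|\le\sum|y_{i+1}-y_i|.$$
Hence $(x_i,0)$ is a pulse.

There is no wave. A harmonic sequence in $X$ has infinite sum, so the second player profits against it by playing a small positive constant on a long interval. A harmonic sequence in $Y$ has $\sum y_i^2=\infty$, so by Proposition 4.4 it is not a best reply to $0$.

Thus $f$ has the mean turnpike property but not the turnpike property. Finitely supported sequences could not replace (2.2). Indeed, by Proposition 4.4, a finitely supported best reply to $0$ satisfies $x_i\le2x_{i+1}$ for the first player, or $y_i=0$ for the second, and so vanishes.

*Example 9.2 (nonperiodic waves cannot be omitted).* Let $X$ be the closed unit disc in $\mathbb C$, let $Y=\{0\}$, and let $f=|x_2-\lambda x_1|^2$ with $|\lambda|=1$. For a minimal sequence on $\mathbb Z$, the sequence $\lambda^{-i}x_i$ is affine in $i$ and bounded, hence constant. The minimal sequences are thus exactly $x_i=\lambda^ix_0$. The turnpike property fails and there is no pulse. If $\lambda$ is not a root of unity, the only periodic minimal sequence is $0$.

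*Example 9.3 (a turnpike created by the interaction).* Let $X=Y=[-1,1]$ and $f=x_1y_2$. Both $f(\cdot,\cdot,0,0)$ and $f(0,0,\cdot,\cdot)$ vanish identically. Nevertheless, in a minimal pair on $\mathbb Z$, each $(x_i,y_{i+1})$ is a saddle point of $xy$ and so equals $(0,0)$. By Theorem 2.1, $f$ has the turnpike property.

Property (B) fails. The pair with $x=0$, $y_1=1$ and all other $y_i=0$ is $(f,0)$-good on $[0,n]$.

The cost $f+x_2-x_1$ also has the turnpike property, but has no overtaking optimal pair. Such a pair would be minimal, so $x_i=y_{i+1}=0$ for $i\ge1$. The first player would then gain $1$ over every horizon by choosing $x_i=-1$ for $i\ge1$.

*Example 9.4 (the power rate).* Let $X=[-1,1]$, $Y=\{0\}$ and $f=x_1^{2k}+|x_2-x_1|$, where $k\ge1$ is an integer. By Proposition 4.4 there is no reply wave, so the turnpike property holds.

A sequence with $x_0=x_n=1$, $n\ge2$, and $\min_{0<i<n}|x_i|=s$ costs at least $1+(n-1)s^{2k}+2(1-s)$. Equality holds when all interior terms equal $s$. Consequently
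$$x_i=\big(k(n-1)\big)^{-1/(2k-1)},\qquad0<i<n,$$
is optimal. The power rate in Theorem 2.1 therefore cannot be replaced by an exponential rate, and its exponent has no positive lower bound depending only on the dimension.
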